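\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{On the joint law of the minimizer and the maximizer\\ in random Quadratic Unconstrained Binary Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random instance of Quadratic Unconstrained Binary Optimization (QUBO) asks for the extrema of $H(\eta)=N^{-1/2}\sum_{i,j}J_{ij}\eta_i\eta_j$ on $\{0,1\}^N$. On the basis of simulations, Isopi, Scoppola and Troiani made two conjectures on how the minimizer and the maximizer are related to each other and to the row sums of the symmetrized matrix.

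We determine the limiting joint empirical law of the row sums, the maximizer and the minimizer. The law is explicit in terms of a Parisi variational problem and is shared by all pairs of near optimizers. It is the same for all independent, centered, unit variance couplings satisfying a Lindeberg condition, including diluted couplings with diverging degree. It follows that the relative sizes of the four blocks defined by the two optimizers converge, as conjectured, but that the conjectured equality of three of them is false. The probability that a particle belongs to an optimizer is a universal monotone function of the rank of its row sum (rank by rank for Gaussian couplings, and on macroscopic windows of ranks in general). This function does not have the conjectured plateau. The main tool is a Gaussian comparison inequality for two coupled systems which requires no convexity of their cross-covariance.
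\end{abstract}

\section{Introduction}\label{sec:intro}

Given a random $N\times N$ matrix $J$, let
\begin{equation}\label{eq:H}
H(\eta)=\frac1{\sqrt N}\sum_{1\le i,j\le N}J_{ij}\eta_i\eta_j,\qquad \eta\in\{0,1\}^N .
\end{equation}
In combinatorial optimization this is the standard random instance of QUBO. In statistical mechanics it is a mean field lattice gas, the $\{0,1\}$ relative of the Sherrington--Kirkpatrick (SK) model.

The optimal \emph{values} of $H$ are well understood. For Gaussian couplings, Panchenko \cite{Pan} computed the free energy. Jagannath and Sen \cite{JS} computed the ground state energy, extending the formula of Auffinger and Chen \cite{AC} for Ising spins. The model at fixed density is studied in \cite{GJS,Erba}, and elementary bounds are given in \cite{ST}. Isopi, Scoppola and Troiani \cite{IST} proved concentration and universality of the optimal values.

The paper \cite{IST} also asks about the \emph{optimizers}. In its simulations the minimizer and the maximizer each occupy about $62.4\%$ of the sites, and they share almost exactly half of their particles. Conjecture~3.3 of \cite{IST} states that these proportions converge and that the shared fraction is exactly one half. Conjecture~3.4 states that the probability that a site is occupied is a universal monotone function of the rank of its row sum, and that this function equals $1$ on an interval of extreme ranks.

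Comparing the two optimizers is a problem of disorder chaos, since they are the maximizers of $H$ and $-H$, two Hamiltonians with correlation $-1$. For Ising spins and positive correlation, chaos was proved by Chatterjee \cite{ChaChaos} at zero field, by Chen \cite{Chen} in a field, and by Chen, Handschy and Lerman \cite{CHL} at zero temperature. The last two works use the Guerra--Talagrand bound for two coupled systems, which needs the cross-covariance to be a convex function of the overlap. For the pair $(H,-H)$ it is concave, and the error term has the wrong sign. A variational formula for the free energy of general non-convex models has recently been obtained in \cite{BCHIM}. To deduce an overlap from such a formula one would still have to prove that its zero temperature limit is differentiable in a coupling parameter, and compute the derivative. We take a different route.

In this paper we find the limiting joint law of the row sums and the two optimizers, for independent couplings under a Lindeberg condition. The key observation is that the term with the wrong sign can be controlled if the two systems are coupled through a reward proportional to the change in their cross-covariance (Theorem~\ref{thm:comparison}). The limit law confirms the convergence, symmetry, monotonicity and universality predicted in \cite{IST}, with ranks averaged over windows when the couplings are not Gaussian. It also shows that the two exact predictions fail. The shared fraction is strictly larger than one half, and no interval of ranks is occupied with probability one.

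The results are stated in Section~\ref{sec:main} and applied to the conjectures in Section~\ref{sec:conj}. Section~\ref{sec:proofs} contains the proofs.

We write $|\eta|=\sum_i\eta_i$ and call $|\eta|/N$ the density of $\eta$. The letters $Z,Z'$ denote standard Gaussian variables, $\varphi$ their density and $\Psi$ their distribution function. Integrals without limits are over $[0,1)$.

\section{Main results}\label{sec:main}

For each $N$ the $J_{ij}$ are assumed to be independent, with
\begin{equation}\label{eq:L}\tag{L}
\E J_{ij}=0,\qquad \E J_{ij}^2=1,\qquad
\frac1{N^2}\sum_{i,j}\E\bigl[J_{ij}^2;\,|J_{ij}|>\varepsilon\sqrt N\bigr]\to0\quad\text{for all }\varepsilon>0 .
\end{equation}

\begin{remark}
Condition \eqref{eq:L} holds for i.i.d.\ couplings with any fixed law of mean zero and variance one. It still holds if each such coupling is kept with probability $\rho_N$, set to zero otherwise, and divided by $\sqrt{\rho_N}$, provided $N\rho_N\to\infty$. This covers the diluted models of \cite{IST}.
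\end{remark}

The normalized row sums of the symmetrized matrix are
\[
g_i=\frac1{\sqrt{2N}}\sum_j(J_{ij}+J_{ji}).
\]
For two configurations $\eta,\tau$ we consider the probability measure
\[
\pi_N^{\eta,\tau}=\frac1N\sum_i\delta_{(g_i,\eta_i,\tau_i)}\qquad\text{on }\R\times\{0,1\}^2 .
\]
We call $\eta$ a \emph{$\delta$-maximizer} if $H(\eta)\ge\max H-\delta N$, and define $\delta$-minimizers in the same way.

To describe the limit, let $\cU$ be the set of nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$. For $\gamma\in\cU$ let $\Phi=\Phi^\gamma$ solve the zero temperature Parisi equation
\[
\partial_t\Phi+\tfrac12\bigl(\Phi_{xx}+\gamma(t)\Phi_x^2\bigr)=0,\qquad \Phi(1,x)=|x| .
\]
For $a\in(0,1)$ set $\ell_a(t)=1-4a(1-t)$ and
\begin{equation}\label{eq:P}
\cP(a,\gamma,h)=\Phi^\gamma(0,h)-(2a-1)h-\frac12\int\gamma\,\ell_a,
\qquad
e(a)=\sqrt{a/2}\,\inf_{\gamma\in\cU,\,h\in\R}\cP(a,\gamma,h).
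\end{equation}
As recalled in Section~\ref{sec:proofs}, $e(a)$ is the limiting maximum of $H/N$ at density $a$ in the Gaussian model. Our first theorem fixes the parameters of the limit law and locates them.

\begin{theorem}\label{thm:param}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The function $e$ has a unique maximizer $\alpha$, and $\cP(\alpha,\cdot,\cdot)$ has a unique minimizer $(\gamma,h)$. The number $t_0=\inf\{t:\gamma(t)>0\}$ belongs to $[\alpha,1)$.
\item Let $m(x)=\frac12\bigl(1+\Phi^\gamma_x(t_0,x)\bigr)$. For $|r|\le t_0$ let $\Gamma(r)=\E\, m(X)m(X')$, where $(X,X')$ is Gaussian with means $h$, variances $t_0$ and covariance $r$. Then the equation
\begin{equation}\label{eq:s}
\alpha s=\Gamma(-s)
\end{equation}
has a unique solution $s\in[0,t_0]$, and
\[
0.617<\alpha<0.635,\qquad t_0>\tfrac78,\qquad \tfrac12<s<\alpha .
\]
\end{enumerate}
\end{theorem}

In particular $0<\alpha-s<t_0-\alpha$, so the following definition makes sense.

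\begin{definition}\label{def:pi}
Let $g$ be standard Gaussian. Let $(\zeta,\zeta')$ be an independent centered Gaussian pair with variances $t_0-\alpha$ and covariance $\alpha-s$. Given these variables, let $\eta,\tau\in\{0,1\}$ be independent with means
\[
m\bigl(h+\sqrt\alpha\,g+\zeta\bigr)\qquad\text{and}\qquad m\bigl(h-\sqrt\alpha\,g+\zeta'\bigr).
\]
We denote by $\pi$ the law of $(g,\eta,\tau)$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:L}. For every $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, every $\delta$-maximizer $\eta$ and every $\delta$-minimizer $\tau$ of $H$ satisfy
\[
d\bigl(\pi_N^{\eta,\tau},\pi\bigr)\le\varepsilon ,
\]
where $d$ is the L\'evy--Prokhorov distance.
\end{theorem}

No assumption is made on the type of replica symmetry breaking. Equation \eqref{eq:s} is the counterpart, at correlation $-1$, of the fixed point equations for positive correlation in \cite{Chen,CHL}. Since near optimizers are included, the theorem also describes the output of any heuristic algorithm that reaches both optimal values up to $o(N)$.

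\section{Consequences for the two conjectures}\label{sec:conj}

Let $\eta^{\max}$ and $\eta^{\min}$ be a maximizer and a minimizer of $H$, chosen arbitrarily if they are not unique.

\subsection{The four blocks}

As in \cite{IST}, let $I_1,I_2,I_3,I_4$ be the sets of sites where $(\eta^{\min}_i,\eta^{\max}_i)$ equals $(1,0)$, $(1,1)$, $(0,1)$, $(0,0)$ respectively.

\begin{corollary}\label{cor:blocks}
Assume \eqref{eq:L}.
\begin{enumerate}[label=(\alph*)]
\item In probability, $|I_k|/N\to\alpha_k$, where
\[
\alpha_1=\alpha_3=\alpha(1-s),\qquad\alpha_2=\alpha s,\qquad\alpha_4=1-2\alpha+\alpha s .
\]
\item One has $\alpha_1=\alpha_3<\frac\alpha2<\alpha_2<\alpha^2$ and $\alpha_4>1-\frac32\alpha$.
\item The empirical variance of the $J_{ij}$ over each block $I_k\times I_l$ tends to $1$ in probability.
\end{enumerate}
\end{corollary}

Thus items 1 and 3 of \cite[Conjecture~3.3]{IST} hold, as limits in probability. Item 2, which asserts $\alpha_1=\alpha_2=\alpha_3=\alpha/2$, is false. The estimates in \cite{IST} for $N=1024$ are $0.3105$, $0.31331$ and $0.31054$, and their small discrepancy has the sign given by (b). Remark~\ref{rem:close} describes the cancellation that makes it small.

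\subsection{Occupation probability and row sums}

Let $[i]$ be the site with the $i$-th smallest row sum, ties being broken arbitrarily. For $0<v<1$ set
\[
f_{\max}(v)=\tfrac12\Bigl(1+\Phi^\gamma_x\bigl(\alpha,\,h+\sqrt\alpha\,\Psi^{-1}(v)\bigr)\Bigr),\qquad f_{\min}(v)=f_{\max}(1-v).
\]

\begin{corollary}\label{cor:profile}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The function $f_{\min}$ extends to a continuous, strictly decreasing bijection of $[0,1]$, and
$1-f_{\min}(v)=v^{\alpha/(1-\alpha)+o(1)}$ as $v\downarrow0$.
\item Under \eqref{eq:L}, $\frac1N\sum_{i\le vN}\eta^{\min}_{[i]}\to\int_0^vf_{\min}$ in probability, for every $v\in[0,1]$.
\item For Gaussian couplings, $\max_i\bigl|\Prob(\eta^{\min}_{[i]}=1)-f_{\min}(i/N)\bigr|\to0$.
\item Under $\pi$, the variables $\eta$ and $\tau$ have strictly negative covariance, but strictly positive conditional covariance given $g$.
\end{enumerate}
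Statements (b) and (c) also hold with $\max$ in place of $\min$.
\end{corollary}

This proves the convergence, monotonicity and symmetry asserted in \cite[Conjecture~3.4]{IST} for Gaussian couplings, and the universality in the averaged form (b). By (a), the assertion that $f_{\min}=1$ near zero is false, although $f_{\min}$ has zero slope there because $\alpha/(1-\alpha)>1$. Part (d) accounts for the positive correlation at fixed rank that was observed in \cite{IST}.

\section{Proofs}\label{sec:proofs}

We begin with the comparison inequality, and then collect the known facts that we use.

\begin{theorem}\label{thm:comparison}
Let $S,S'$ be finite sets. For $j=0,1$ let $\bigl((A^j_x)_{x\in S},(B^j_y)_{y\in S'}\bigr)$ be a centered Gaussian vector. Suppose that, for all indices,
\[
\E(A^1_x-A^1_{\tilde x})^2\le\E(A^0_x-A^0_{\tilde x})^2,\qquad
\E(B^1_y-B^1_{\tilde y})^2\le\E(B^0_y-B^0_{\tilde y})^2 ,
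\]
and set $K(x,y)=\E A^0_xB^0_y-\E A^1_xB^1_y$. Then for all real numbers $d_x,d'_y$ and all $\lambda\ge0$,
\[
\E\max_{x,y}\bigl[A^1_x+B^1_y+d_x+d'_y+\lambda K(x,y)\bigr]
\le
\E\max_{x,y}\bigl[A^0_x+B^0_y+d_x+d'_y+\lambda K(x,y)\bigr].
\]
\end{theorem}

\begin{proof}
Take the two vectors independent and put $W^j_{xy}=A^j_x+B^j_y$. For $\beta>0$ let
\[
\psi(t)=\frac1\beta\,\E\log\sum_{x,y}\exp\beta\bigl[\sqrt t\,W^1_{xy}+\sqrt{1-t}\,W^0_{xy}+d_x+d'_y+\lambda K(x,y)\bigr].
\]
Let $\langle\cdot\rangle$ be the average over two independent samples $(x,y)$, $(\tilde x,\tilde y)$ from the corresponding Gibbs measure. Gaussian integration by parts and the hypotheses give
\[
\psi'(t)=\frac\beta4\,\E\bigl\langle D^1-D^0\bigr\rangle\le-\frac\beta2\,\E\langle\Delta\rangle ,
\]
where $D^j$ is the variance of $W^j_{xy}-W^j_{\tilde x\tilde y}$ at fixed indices, and
\[
\Delta=K(x,y)+K(\tilde x,\tilde y)-K(x,\tilde y)-K(\tilde x,y).
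\]
Apart from $\lambda K$, the exponent is a function of $x$ plus a function of $y$. Hence exchanging $y$ and $\tilde y$ multiplies the Gibbs weight of the two samples by $e^{-\beta\lambda\Delta}$. It also changes the sign of $\Delta$. Therefore
\[
\langle\Delta\rangle=\tfrac12\bigl\langle\Delta\,(1-e^{-\beta\lambda\Delta})\bigr\rangle\ge0 .
\]
So $\psi(1)\le\psi(0)$, and we let $\beta\to\infty$.
\end{proof}

The interpolation is the one in Chatterjee's proof of the Sudakov--Fernique inequality \cite{ChaSF}. The sign was suggested to us by Hu's covariance inequality for convex functions of Gaussian vectors \cite{Hu}. Coupling two systems through a quadratic function of their overlap, as we shall do, goes back to Guerra and Toninelli \cite{GT}.

The following properties of $\Phi=\Phi^\gamma$, $\gamma\in\cU$, are taken from \cite[Section~2]{CHL}, with $\xi(t)=t^2/2$ in their notation.
\begin{enumerate}[label=(P\arabic*)]
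\item $|\Phi^\gamma-\Phi^{\gamma'}|\le\frac32\int|\gamma-\gamma'|$. The function $\Phi(t,\cdot)$ is even and $1$-Lipschitz, and $\Phi_x(t,\cdot)$ is strictly increasing for $t<1$. The $x$-derivatives of $\Phi$ are continuous and bounded on $[0,T]\times\R$ for each $T<1$.
\item The map $(\gamma,h)\mapsto\Phi^\gamma(0,h)$ is strictly convex.
\item For $t\le T\le1$ and a Brownian motion $B$,
\[
\Phi(t,x)=\max_u\E\Bigl[\Phi\Bigl(T,\,x+\int_t^T\gamma u+B_T-B_t\Bigr)-\frac12\int_t^T\gamma u^2\Bigr],
\]
over progressively measurable $u$ with $|u|\le1$. The maximum is attained at $u_r=\Phi_x(r,X_r)$, where $dX_r=\gamma(r)u_r\,dr+dB_r$ and $X_t=x$. Moreover $du_r=\Phi_{xx}(r,X_r)\,dB_r$ for $r<1$.
\item Start $X$ from $X_0=h$, and put $w(t)=\E u_t^2$ and $\chi(t)=\E\Phi_{xx}(t,X_t)$. Then $w'(t)=\E\Phi_{xx}(t,X_t)^2$ and $\chi(t)=\chi(0)-\int_0^t\gamma w'$ for $t<1$. For $\gamma'\in\cU$, the one-sided derivative of $\Phi^\gamma(0,h)$ in the direction $\gamma'-\gamma$ is $\frac12\int(\gamma'-\gamma)w$.
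\end{enumerate}

Suppose that $\gamma$ is a step function, equal to $\gamma_j$ on $[t_{j-1},t_j)$. Then $\Phi(t_{j-1},\cdot)=\cC_j\Phi(t_j,\cdot)$, where
\[
\cC_jf(x)=\gamma_j^{-1}\log\E\exp\bigl(\gamma_jf(x+\sqrt{t_j-t_{j-1}}\,Z)\bigr),
\]
read as a plain expectation if $\gamma_j=0$. We use the same operators on functions of two variables, with independent increments in the two variables. The \emph{tilted chain} $(Y_{t_j})$ is the Markov chain whose $j$-th step is this Gaussian step reweighted by $\exp(\gamma_j\Phi(t_j,\cdot))$. We write $\E^*$ for its expectation. Differentiating the recursion shows that $\Phi_x(t_j,Y_{t_j})$ is a martingale.

The weight is a nondecreasing function of the absolute value, so it makes the absolute value of the new position stochastically larger. Since $|x+cZ|$ is stochastically increasing in $|x|$, induction gives
\begin{equation}\label{eq:dom}
|Y_T|\ \text{ stochastically dominates }\ |x+\sqrt{T-t}\,Z|\qquad\text{if }Y_t=x,
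\end{equation}
for grid points $t<T$.

\begin{lemma}\label{lem:bounds}
For $\gamma\in\cU$, $t<1$ and $x\ge0$,
\begin{gather}
\Phi_x(t,x)\ge2\Psi\bigl(x/\sqrt{1-t}\bigr)-1,\label{eq:slope}\\
0\le\Phi(t,x)-x-\tfrac12\textstyle\int_t^1\gamma\le\sqrt{1-t}.\label{eq:value}
\end{gather}
\end{lemma}

\begin{proof}
Call $u^0(t,x)$ the right side of \eqref{eq:slope}; it is $\Phi_x$ for $\gamma=0$. Let $\gamma$ be a step function and let $Y$ be the position after the $j$-th step from $x\ge0$. Given $|Y|$, the sign of $Y$ has mean $\tanh(x|Y|/(t_j-t_{j-1}))$, with or without the tilt. If \eqref{eq:slope} holds at $t_j$, then
\[
\Phi_x(t_{j-1},x)\ge\E^*\Bigl[u^0(t_j,|Y|)\tanh\frac{x|Y|}{t_j-t_{j-1}}\Bigr]\ge u^0(t_{j-1},x),
\]
where the last step removes the tilt from a nondecreasing function of $|Y|$. The general case follows from (P1) and the convergence of derivatives of convex functions.

For \eqref{eq:value} use (P3) with $T=1$. The control $u\equiv1$ gives the lower bound, and $|u|-u^2/2\le1/2$ gives the upper bound.
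\end{proof}

Finally we recall the ground state formula for Gaussian $J$. By \cite[Theorem~1.2]{JS}, with alphabet $\{0,1\}$ and $\xi(q)=q^2$, the maximum of $H/N$ over a slowly shrinking window of densities around $a$ converges to
\[
\inf_{\theta,\kappa}\Bigl[v(0,0)-\theta a-\int_0^aq\,\kappa(q)\,dq\Bigr],
\qquad \partial_qv+v_{xx}+\kappa v_x^2=0,\quad v(a,x)=(x+\theta)_+ .
\]
Here $\theta\in\R$, and $\kappa$ is nonnegative, nondecreasing and integrable on $[0,a)$. The endpoint atom allowed in \cite{JS} has been absorbed in $\theta$. Put $b(t)=\int_t^1\gamma$, $\kappa(at)=\sqrt{2/a}\,\gamma(t)$ and $\theta=\sqrt{2a}\,(h-b(0))$. Substitution in the equation shows that
\[
v(at,x)=\sqrt{a/2}\,\bigl[y+\Phi^\gamma(t,y+b(t))+\tfrac12b(t)\bigr],\qquad y=(x+\theta)/\sqrt{2a},
\]
and the infimum becomes $e(a)$. We also have
\begin{equation}\label{eq:op}
|H(\eta)-H(\tilde\eta)|\le2\|J\|_{\rm op}\|\eta-\tilde\eta\|_2,\qquad \E\|J\|_{\rm op}^2=O(N).
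\end{equation}
So the windows can be removed and the convergence is uniform. With $e(0)=e(1)=0$,
\begin{equation}\label{eq:GS}
\max_{0\le n\le N}\Bigl|\frac1N\max_{|\eta|=n}H(\eta)-e(n/N)\Bigr|\to0\quad\text{in }L^1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:param}(a)}

Along the way we prove that, for $X=h+\sqrt{t_0}\,Z$,
\begin{equation}\label{eq:three}
\E\,m(X)=\alpha,\qquad\E\,m(X)^2=\alpha t_0,\qquad\E\,m'(X)=2\alpha h .
\end{equation}

\emph{The density.} Since $\cP$ is affine in $a$, the function $\cP_\infty(a)=\inf\cP(a,\cdot,\cdot)$ is concave. It is nonnegative by \eqref{eq:GS}. Taking $\gamma=0$ gives $\cP_\infty(a)\le2\varphi(\Psi^{-1}(a))$, so it extends continuously by zero at $0$ and $1$. It is not identically zero: occupying half of the sites, and then each other site whose total coupling to that half is positive, gives expected energy of order $N$. On the interval where $\cP_\infty>0$ the function $\log e$ is strictly concave. Hence $e$ has a unique maximizer $\alpha\in(0,1)$.

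\emph{Optimality conditions.} Let $a\in(0,1)$ and $M\in(0,\infty]$. Suppose that $(\gamma,h)$ minimizes $\cP(a,\cdot,\cdot)$ subject to $\gamma\le M$. Write $\gamma(t)=\mu([0,t])$ and $G(t)=\int_t^1(w-\ell_a)$. Differentiating in $h$ and using (P4),
\begin{equation}\label{eq:first}
\Phi_x(0,h)=2a-1,\qquad\int(\gamma'-\gamma)(w-\ell_a)=\int G\,d(\mu'-\mu)\ge0
\end{equation}
for all admissible $\gamma'$, with associated measure $\mu'$. The mass near a point of the support may be moved to any other point. So every point of $\operatorname{supp}\mu$ minimizes $G$ on $[0,1)$. For $t<a$ we have $w(t)\ge(2a-1)^2=\ell_a(a)>\ell_a(t)$, so $G$ is strictly decreasing on $[0,a]$. Consequently
\begin{equation}\label{eq:supp}
\operatorname{supp}\mu\subset[a,1),\qquad w=\ell_a\ \text{ on }\operatorname{supp}\mu .
\end{equation}
By (P4) it follows that
\begin{equation}\label{eq:chi}
0\le\chi(t)=\chi(0)-\int_{[0,t]}\bigl(w(t)-\ell_a(r)\bigr)\,\mu(dr).
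\end{equation}

\emph{Existence.} For $M<\infty$ the set $\{\gamma\le M\}$ is compact in $L^1$, and $\cP$ is coercive in $h$, locally uniformly in $a$. The constrained infimum $\cP_M(a)$ is therefore attained, at a unique point by (P2). By Danskin's envelope theorem, $\cP_M$ is differentiable with derivative $\partial_a\cP$ evaluated at that point. Like $\cP_\infty$, it extends continuously by zero at the endpoints. By (P1) and Dini's theorem, $\cP_M\downarrow\cP_\infty$ uniformly.

Let $a_M$ maximize $\sqrt a\,\cP_M(a)$ and let $(\gamma_M,h_M)$ be the corresponding minimizer. Then $a_M\to\alpha$. At $(a_M,\gamma_M,h_M)$ we have $\cP+2a\,\partial_a\cP=0$, that is,
\begin{equation}\label{eq:stat}
\cP(a,\gamma,h)=4ah-4a\int(1-t)\gamma(t)\,dt .
\end{equation}

The $h_M$ are bounded, by \eqref{eq:first} and \eqref{eq:slope}. For fixed $M$ the drift of $X$ is bounded, so $X_1$ has a density and \eqref{eq:slope} gives $w(t)\to1$ as $t\to1$. Then \eqref{eq:chi} yields
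\[
4a_M\int\gamma_M\le\chi(0)\le\frac2{\sqrt{2\pi a_M}} .
\]
The last inequality holds because, by \eqref{eq:supp}, $\Phi(0,\cdot)$ is the convolution of a convex $1$-Lipschitz function with a Gaussian of variance $a_M$.

Thus $(1-t)\gamma_M(t)$ is uniformly bounded. Along a subsequence $h_M\to h$ and, by Helly's theorem, $\gamma_M\to\gamma\in\cU$ almost everywhere. Also $\int(1-t)\gamma_M\to\int(1-t)\gamma$. Write
\[
\cP(a,\gamma,h)=\Bigl[\Phi^\gamma(0,h)-\frac12\int\gamma\Bigr]-(2a-1)h+2a\int(1-t)\gamma .
\]
By (P3) on $[0,T]$ and \eqref{eq:value}, the brackets for $(\gamma_M,h_M)$ and $(\gamma,h)$ differ by at most
\[
\sqrt{1-T}+2\int_0^T|\gamma_M-\gamma|+|h_M-h|
\]
for any $T<1$. Hence $\cP(a_M,\gamma_M,h_M)\to\cP(\alpha,\gamma,h)$. So $(\gamma,h)$ minimizes $\cP(\alpha,\cdot,\cdot)$ and satisfies \eqref{eq:stat} with $a=\alpha$. It is unique by (P2). From now on $\gamma$, $h$ and $\Phi$ refer to this minimizer, and $\ell=\ell_\alpha$.

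With $M=\infty$ we may add mass anywhere, so \eqref{eq:first} gives $G\ge0$. If $\gamma$ were zero, then $u_t=u^0(t,h+B_t)$, and $1-w(t)$ would be at least a constant times $\sqrt{1-t}$. This would make $G$ negative near $1$. Together with \eqref{eq:supp}, this proves $\alpha\le t_0<1$.

\emph{The identities.} Up to time $t_0$ the process $X_t$ is a Brownian motion started at $h$. So the first two identities in \eqref{eq:three} restate $\Phi_x(0,h)=2\alpha-1$ and $w(t_0)=\ell(t_0)$.

For the third, take $\gamma'=0$ and $\gamma'=2\gamma$ in \eqref{eq:first} to get $\int\gamma(w-\ell)=\int G\,d\mu=0$. By (P3) and It\^o's formula,
\[
\Phi(0,h)=\E\Phi(T,X_T)-\frac12\int_0^T\gamma w,\qquad
\E[X_Tu_T]=(2\alpha-1)h+\int_0^T(\gamma w+\chi).
\]
By Lemma~\ref{lem:bounds}, $\Phi(T,x)-x\Phi_x(T,x)\to0$ uniformly as $T\to1$. Hence $\cP(\alpha,\gamma,h)=\int\chi$. Integrating \eqref{eq:chi},
\[
\int\chi=\chi(0)-\int\bigl[G(r)+2\alpha(1-r)^2\bigr]\mu(dr)=\chi(0)-4\alpha\int(1-t)\gamma .
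\]
Comparison with \eqref{eq:stat} gives $\chi(0)=4\alpha h$. Since $\chi(0)=\chi(t_0)=2\E\,m'(X)$, this completes the proof of \eqref{eq:three}. \qed

\subsection{Proof of Theorem~\ref{thm:param}(b)}

On $(-t_0,t_0)$ we have $\Gamma'(r)=\E\,m'(X)m'(X')>0$. So $\alpha s-\Gamma(-s)$ is strictly increasing in $s$. Since $\Gamma(0)=\alpha^2$, it is negative at $0$ and positive at $\alpha$. Thus \eqref{eq:s} has a unique solution, which lies in $(0,\alpha)$, and $s>\frac12$ is equivalent to
\begin{equation}\label{eq:goal}
\Gamma(-\tfrac12)>\alpha/2 .
\end{equation}
We derive this from \eqref{eq:three} and \eqref{eq:slope}, without solving the variational problem. The only numerical inputs are a few values of $\Psi$ and of elementary functions.

\emph{Step 1: locating the parameters.} The function $m$ is the distribution function of a symmetric random variable, which we write as $\sqrt{t_0}\,V$. By \eqref{eq:slope}, $|V|$ is stochastically dominated by $\sqrt{(1-t_0)/t_0}\,|Z|$. Set
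\[
z=\frac h{\sqrt{t_0}},\qquad\rho=\frac1{2t_0},\qquad p(x)=\E\varphi(x+V)=\varphi(x)\,\E\bigl[e^{-V^2/2}\cosh xV\bigr].
\]
The first and third identities in \eqref{eq:three} become
\begin{equation}\label{eq:pz}
\alpha=\frac12+\int_0^zp,\qquad\alpha z=\rho\,p(z).
\end{equation}
Hence $z>0$, $t_0\ge\alpha>\frac12$ and $z<2\varphi(0)<1$. For $0\le x\le1$ the function $e^{-v^2/2}\cosh xv$ is nonincreasing in $|v|$, so $\sqrt{t_0}\,\varphi(\sqrt{t_0}\,x)\le p(x)\le\varphi(x)$. Therefore
\begin{equation}\label{eq:apriori}
\Psi(h)\le\alpha\le\Psi(z),\qquad2\alpha h\ge\varphi(h),\qquad2\alpha t_0z\le\varphi(z).
\end{equation}

Let $\varphi_r$ be the standard bivariate Gaussian density with correlation $r$. Recall that it is the derivative in $r$ of the corresponding distribution function. Put $m_0(x)=\Psi(x/\sqrt{1-t_0})$. By \eqref{eq:three} and \eqref{eq:slope},
\begin{align*}
\alpha(1-t_0)=\E\,m(X)(1-m(X))&\le\E\,m_0(X)(1-m_0(X))\\
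&=\int_{t_0}^1\varphi_r(h,h)\,dr\le e^{-h^2/2}\,\frac{\arccos t_0}{2\pi}.
\end{align*}
By \eqref{eq:apriori}, $\alpha e^{h^2/2}$ is at least $\varphi(0)/0.6$ if $h\le0.3$, and at least $\Psi(0.3)e^{0.045}$ if $h\ge0.3$. Both numbers exceed $0.646$. The function $\arccos(t)/(2\pi(1-t))$ increases on $[\frac12,1)$ and is below $0.644$ at $t=\frac78$. Hence $t_0>\frac78$.

If $z\ge0.345$, then $h>0.32$ and \eqref{eq:apriori} gives
\[
0.376>\varphi(0.345)\ge\tfrac74\cdot0.345\cdot\Psi(0.32)>0.377,
\]
which is absurd. So $z<0.345$ and $\alpha<\Psi(0.345)<0.635$. Since $\varphi(0.3)>0.381=0.6\cdot0.635$, the middle inequality of \eqref{eq:apriori} forces $h>0.3$. Thus $\alpha>\Psi(0.3)>0.617$. As $z^2=2\rho h^2$, we have
\begin{equation}\label{eq:box}
\tfrac12<\rho<\tfrac47,\qquad0.18\rho<z^2<0.12 .
\end{equation}

\emph{Step 2: proof of \eqref{eq:goal}.} Let $V'$ be an independent copy of $V$. Integrating the derivative of $\Gamma$ and using \eqref{eq:pz},
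\begin{equation}\label{eq:diff}
\Gamma(-\tfrac12)-\frac\alpha2=\alpha\int_0^zp-\int_0^\rho q,\qquad q(r)=\E\,\varphi_{-r}(z+V,z+V').
\end{equation}
Let $v,v'$ be independent, each with the law of $|V|$ reweighted by $e^{-V^2/2}\cosh zV$. The weight is nonincreasing in $|V|$, so $v$ is stochastically dominated by $|Z|/\sqrt7$. We shall use twice the inequality
\begin{equation}\label{eq:cosh}
\cosh y\le e^{(y^2-x^2)/2}\cosh x\qquad(0\le x\le y).
\end{equation}

For $0\le x\le z$, by \eqref{eq:cosh} and Jensen's inequality,
\[
\frac{p(x)}{p(z)}=e^{(z^2-x^2)/2}\,\E\frac{\cosh xv}{\cosh zv}\ge e^{(z^2-x^2)(1-\E v^2)/2}\ge1+\tfrac37(z^2-x^2).
\]
Together with \eqref{eq:pz} and $z^2>0.09$ this gives
\begin{equation}\label{eq:lower}
\alpha\int_0^zp\ge\rho\,p(z)^2\bigl(1+\tfrac27z^2\bigr)>1.0257\,\rho\,p(z)^2 .
\end{equation}

Now let $0\le r\le\rho$ and $\kappa=r/(1-r^2)$. We have
\[
\frac{\varphi_{-r}(z+V,z+V')}{\varphi(z)^2}
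=\frac{e^{-z^2r/(1-r)}}{\sqrt{1-r^2}}\exp\Bigl(-\frac{z(V+V')}{1-r}-\frac{V^2+V'^2}{2(1-r^2)}-\kappa VV'\Bigr).
\]
For $b\ge0$, the average of $e^{-b(V+V')-\kappa VV'}$ over the signs of $V$ and $V'$ is
\[
\cosh bV\cosh bV'\cosh\kappa VV'-\sinh b|V|\sinh b|V'|\sinh\kappa|VV'| .
\]
We take $b=z/(1-r)$, drop the negative term and apply \eqref{eq:cosh}. The result is
\begin{equation}\label{eq:q}
\frac{q(r)}{p(z)^2}\le\frac{e^{-z^2r/(1-r)}}{\sqrt{1-r^2}}\;\E\bigl[e^{A(v^2+v'^2)/2}\cosh\kappa vv'\bigr],
\qquad A=\frac{z^2}{(1-r)^2}-z^2-\frac{r^2}{1-r^2}.
\end{equation}
Here $A\le\frac1{20}$. Indeed, since $z^2<0.12$,
\[
(1-r)^2(1+r)\bigl(A-\tfrac1{20}\bigr)\le-0.05+0.29r-0.83r^2+0.83r^3,
\]
and this polynomial is increasing and negative at $\frac47$. By stochastic domination, the expectation in \eqref{eq:q} is at most
\[
\E\,e^{(Z^2+Z'^2)/280+\kappa ZZ'/7}
=\Bigl(\bigl(\tfrac{139}{140}\bigr)^2-\tfrac{\kappa^2}{49}\Bigr)^{-1/2}
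\le\bigl(1-\tfrac1{70}-0.045r^2\bigr)^{-1/2}\le e^{0.0075+0.024r^2}.
\]
We used $\kappa\le\frac{49}{33}r$, and $-\frac12\log(1-x)\le0.515x$ for $0\le x\le0.029$. The logarithm of the first factor in \eqref{eq:q} is at most
\[
\frac{r^2}2-z^2(r+r^2)+\frac{r^3}{1-r}\Bigl(\frac r{4(1+r)}-z^2\Bigr)\le\frac{r^2}2-0.18\rho(r+r^2),
\]
because $r/(4(1+r))\le\rho/6<z^2$. Thus $q(r)\le p(z)^2e^{\vartheta(r)}$, where
\[
\vartheta(r)=0.0075+0.524r^2-0.18\rho(r+r^2).
\]
By \eqref{eq:box},
\[
0<0.0075-0.103r+0.421r^2\le\vartheta(r)\le0.0075-0.09r+0.434r^2<0.1 ,
\]
so $e^\vartheta\le1+1.052\,\vartheta$. The mean of $\vartheta$ on $[0,\rho]$ is at most $0.0075+0.0847\rho^2-0.06\rho^3$. This is increasing for $\rho\le\frac47$ and below $0.024$ at $\frac47$. Hence
\[
\int_0^\rho q<1.0253\,\rho\,p(z)^2 .
\]
With \eqref{eq:diff} and \eqref{eq:lower}, this proves \eqref{eq:goal}. \qed

\begin{remark}\label{rem:close}
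If one replaces $p$ by $p(z)$ and $q$ by $q(0)=p(z)^2$ in \eqref{eq:diff}, the two terms cancel exactly. The reason is the identity $\alpha z=\rho\,p(z)$, which expresses the optimality of the density. So the value $s=\frac12$ proposed in \cite{IST} is exact in this first approximation.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a function $F$ on $\R\times\{0,1\}^2$ that is bounded and has three bounded continuous derivatives in its first argument. We use the spins $\sigma=2\eta-1$ and $\sigma'=2\tau-1$, and write
\[
F(g,\eta,\tau)=f_0(g)+f_1(g)\sigma+f_2(g)\sigma'+f_3(g)\sigma\sigma' .
\]
The plan is to show that adding $\lambda N\pi_N^{\eta,\tau}(F)$ to $H(\eta)-H(\tau)$ raises the maximum per site by at most $\lambda\pi(F)+o(\lambda)$. We first prove such a bound for one site. A function $R$ on $\{\pm1\}^2$ is always extended to $[-1,1]^2$ so as to be affine in each variable.

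\begin{lemma}\label{lem:site}
Let $\bar\gamma\in\cU$ be a step function with $\bar\gamma\le\gamma$. Denote its grid by $t_0<\dots<t_k=1$, its operators by $\cC_j$ and its Parisi solution by $\bar\Phi$. Let $|R|\le C_0$ and
\[
D(x,x')=\max_{\sigma,\sigma'\in\{\pm1\}}\bigl[x\sigma+x'\sigma'+\lambda R(\sigma,\sigma')\bigr].
\]
Then, as $\lambda\downarrow0$,
\[
\cC_1\cdots\cC_kD(x,x')\le\bar\Phi(t_0,x)+\bar\Phi(t_0,x')+\lambda R\bigl(\bar\Phi_x(t_0,x),\bar\Phi_x(t_0,x')\bigr)+o(\lambda),
\]
uniformly in $x$, $x'$, $R$ and $\bar\gamma$, for fixed $C_0$.
\end{lemma}

\begin{proof}
By rescaling $\lambda$ we may take $C_0=1$. Fix a small $\delta>0$, insert $T=1-\delta^4$ in the grid, and let $\lambda\le\delta$. For any signs $\sigma_0,\sigma_0'$,
\[
R(\sigma,\sigma')\le R(\sigma_0,\sigma_0')+(1-\sigma_0\sigma)+(1-\sigma_0'\sigma').
\]
So $D(x,x')\le\lambda R(\sigma_0,\sigma'_0)+|x-\lambda\sigma_0|+|x'-\lambda\sigma_0'|+2\lambda$. If $D_T$ is the result of applying to $D$ the operators of the interval $[T,1]$, it follows that
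\[
D_T(x,x')\le\lambda R(\sigma_0,\sigma'_0)+\bar\Phi(T,x-\lambda\sigma_0)+\bar\Phi(T,x'-\lambda\sigma_0')+2\lambda .
\]
Now choose $\sigma_0=\sgn x$ and $\sigma_0'=\sgn x'$, with $\sgn0=1$. Put
\[
\omega(x)=2\cdot\mathbf 1_{\{|x|<2\delta\}}+2\Psi(-1/\delta).
\]
By \eqref{eq:slope}, $1-\bar\Phi_x(T,|x|-y)\le\omega(x)$ for $0\le y\le\delta$. Therefore
\[
D_T(x,x')\le\bar\Phi(T,x)+\bar\Phi(T,x')+\lambda\tilde R(x,x'),\qquad
\tilde R=R(\sgn x,\sgn x')+\omega(x)+\omega(x').
\]

On $[t_0,T]$ the values $\gamma_j$ of $\bar\gamma$ are below $L=\gamma(T)+1$. The operator $\cC_j$ turns a perturbation $f$ of $\bar\Phi(t_j,x)+\bar\Phi(t_j,x')$ into the perturbation
\[
\gamma_j^{-1}\log\E^*e^{\gamma_jf}\le L^{-1}\log\E^*e^{Lf},
\]
where $\E^*$ refers to one step of two independent tilted chains $Y,Y'$. By iteration, the perturbation at time $t_0$ is at most
\[
L^{-1}\log\E^*e^{L\lambda\tilde R(Y_T,Y_T')}\le\lambda\,\E^*\tilde R(Y_T,Y'_T)+8L\lambda^2 ,
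\]
where we used Hoeffding's lemma and $-1\le\tilde R\le7$.

By independence, $\E^*R(\sgn Y_T,\sgn Y_T')=R(\E^*\sgn Y_T,\E^*\sgn Y_T')$. By the martingale property and \eqref{eq:dom},
\[
\bigl|\E^*\sgn Y_T-\bar\Phi_x(t_0,x)\bigr|\le\E^*\omega(Y_T)\le\frac{4\delta}{\sqrt{T-t_0}}+2\Psi(-1/\delta),
\]
and the same holds for $Y'$. Since $R$ is $1$-Lipschitz in each variable, the claim follows on letting first $\lambda$ and then $\delta$ tend to zero.
\end{proof}

Let $a=\lfloor\alpha N\rfloor/N$ and $\Sigma=\{\eta:|\eta|=aN\}$. The next proposition is the core of the argument. On each of the two systems it carries out Guerra's interpolation \cite{Gue}, in the form given in \cite{ASS}, with finite trees as in Derrida's generalized random energy model \cite{Der}. The two systems get \emph{separate} tree indices, so that Theorem~\ref{thm:comparison} applies.

\begin{proposition}\label{prop:slice}
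For Gaussian couplings, as $\lambda\downarrow0$,
\[
\limsup_{N\to\infty}\frac1N\E\max_{\eta,\tau\in\Sigma}\bigl[H(\eta)-H(\tau)+\lambda N\pi_N^{\eta,\tau}(F)\bigr]\le2e(\alpha)+\lambda\pi(F)+o(\lambda).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: conditioning on the row sums.} For any configuration let $a_\eta=|\eta|/N$ and $\eta^\perp=\eta-a_\eta\mathbf 1$. Expanding \eqref{eq:H},
\begin{equation}\label{eq:decomp}
H(\eta)=N^{-1/2}\,\eta^\perp\!\cdot J\eta^\perp+\sqrt2\,a_\eta\,g\cdot\eta-\tfrac1{\sqrt2}\,a_\eta^2\,g\cdot\mathbf 1 .
\end{equation}
Since $\eta^\perp\cdot\mathbf1=0$, the first term is uncorrelated with $g$, hence independent of it as a process in $\eta$. On $\Sigma$ we obtain
\[
\sqrt{2/a}\,\bigl(H(\eta)-H(\tau)\bigr)=U(\eta)-U(\tau)+\sqrt a\,g\cdot(\sigma-\sigma'),
\]
where $U$ is a centered Gaussian process, independent of $g$, with
\[
\E\,U(\eta)U(\tilde\eta)=2aN(r-a)^2,\qquad r=r(\eta,\tilde\eta)=\frac{\eta\cdot\tilde\eta}{aN}.
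\]
Note that $\sigma\cdot\tilde\sigma=N\ell_a(r)$. In Steps 2 and 3 we work conditionally on $g$.

\emph{Step 2: comparison.} Fix $\bar\gamma$ as in Lemma~\ref{lem:site}, with values $\gamma_1\le\dots\le\gamma_k$. Put
\[
v_j=N\int_{t_{j-1}}^{t_j}\ell_a>0,\qquad n_j=\bigl\lceil\exp(\gamma_j^2v_j/2)\bigr\rceil .
\]
Consider the rooted tree of depth $k$ in which vertices of depth $j-1$ have $n_j$ children. To each edge of level $j$ attach independent centered Gaussians: one of variance $v_j$, and one of variance $t_j-t_{j-1}$ for each site $i$. Their sums along the path to a leaf $\nu$ define $y(\nu)$ and $\xi_i(\nu)$. Let $y',\xi_i'$ be an independent copy. Descending the tree greedily gives
\begin{equation}\label{eq:greedy}
\E\max_\nu y(\nu)\ge\sum_j\sqrt{2v_j\log n_j}-o(N)=N\int\bar\gamma\,\ell-o(N).
\end{equation}

Fix $\varepsilon\in(0,1)$ so small that $\alpha-s+\varepsilon\|f_3\|_\infty<t_0-\alpha$. Let $(\zeta_i,\zeta_i')$ be further independent centered Gaussian pairs, with variances $t_0-a$ and covariance
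\[
c_i=\alpha-s+\varepsilon f_3(g_i).
\]
For $\eta,\tau\in\Sigma$ and leaves $\nu,\nu'$ define
\begin{align*}
A^1_{\eta,\nu}&=U(\eta)+y(\nu),&A^0_{\eta,\nu}&=\textstyle\sum_i(\zeta_i+\xi_i(\nu))\sigma_i,\\
B^1_{\tau,\nu'}&=-U(\tau)+y'(\nu'),&B^0_{\tau,\nu'}&=\textstyle\sum_i(\zeta'_i+\xi'_i(\nu'))\sigma'_i .
\end{align*}
Take two indices $(\eta,\nu)$ and $(\tilde\eta,\tilde\nu)$. Let $r=r(\eta,\tilde\eta)$, and let $t=t_j$ if the last common ancestor of $\nu$ and $\tilde\nu$ has depth $j$. The covariance of $A^1$ minus that of $A^0$ is
\[
N\Bigl[2a(r-a)^2+\int_{t_0}^t\ell_a-(t-a)\ell_a(r)\Bigr]=2aN(r-t)^2+\text{const},
\]
as one checks by differentiating in $r$ and $t$. On the diagonal $r=t=1$. So the variance of the increment of $A^1$ is that of $A^0$ minus $4aN(r-t)^2$. The same holds for $B$, and the hypotheses of Theorem~\ref{thm:comparison} are satisfied.

With $Q=\sigma\cdot\sigma'/N$, the kernel in that theorem is
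\[
K=\sum_ic_i\sigma_i\sigma'_i+2aN\bigl(r(\eta,\tau)-a\bigr)^2=\varepsilon\sum_if_3(g_i)\sigma_i\sigma'_i+N\Theta_a(Q),
\]
where
\[
\Theta_a(Q)=(\alpha-s)Q+\frac{\bigl(Q-(2a-1)^2\bigr)^2}{8a}.
\]
The terms $\sqrt a\,g\cdot(\sigma-\sigma')$ and those containing $f_0,f_1,f_2$ can be included in $d_x+d'_y$. So can
\[
h\sum_i(\sigma_i+\sigma'_i)-2h(2a-1)N,
\]
which vanishes on $\Sigma\times\Sigma$. Set $x_i=h+\sqrt a\,g_i+\zeta_i$ and $x'_i=h-\sqrt a\,g_i+\zeta'_i$, and
\begin{align*}
M_1&=\max_{\eta,\tau\in\Sigma}\Bigl[\sqrt{2/a}\,\bigl(H(\eta)-H(\tau)\bigr)+\lambda N\bigl(\varepsilon\pi_N^{\eta,\tau}(F)+\Theta_a(Q)\bigr)\Bigr],\\
M_0&=\max_{\eta,\tau\in\Sigma,\ \nu,\nu'}\Bigl[\sum_i\bigl((x_i+\xi_i(\nu))\sigma_i+(x_i'+\xi'_i(\nu'))\sigma'_i\bigr)+\lambda N\bigl(\varepsilon\pi_N^{\eta,\tau}(F)+\Theta_a(Q)\bigr)\Bigr].
\end{align*}
Theorem~\ref{thm:comparison} and \eqref{eq:greedy} give
\begin{equation}\label{eq:M1M0}
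\E M_1\le\E M_0-2h(2a-1)N-2N\int\bar\gamma\,\ell+o(N).
\end{equation}

\emph{Step 3: reduction to single sites.} We linearize $\Theta_a$ by writing
\[
\Theta_a(Q)=\max_b\bigl[(\alpha-s+b)Q-(2a-1)^2b-2ab^2\bigr].
\]
On $\Sigma\times\Sigma$ the maximum is attained at $b=r(\eta,\tau)-a$, which takes at most $N+1$ values, all in $[-1,1]$. The Gaussian variables being maximized in $M_0$ have variance at most $4N$. By Gaussian concentration, the maximum over these values of $b$ can be taken outside the expectation at a cost $O(\sqrt{N\log N})$.

For fixed $b$ we enlarge $\Sigma$ to $\{0,1\}^N$. Apart from the constant $-\lambda N((2a-1)^2b+2ab^2)$, the maximum becomes
\[
W=\max_{\nu,\nu'}\sum_iD_i\bigl(x_i+\xi_i(\nu),\,x'_i+\xi'_i(\nu')\bigr),
\]
where $D_i$ is the function of Lemma~\ref{lem:site} for
\[
R_i(\sigma,\sigma')=\varepsilon F(g_i,\eta,\tau)+(\alpha-s+b)\sigma\sigma'.
\]
We claim that, conditionally on the $x_i,x'_i$,
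\begin{equation}\label{eq:tree}
\E W\le\sum_i\cC_1\cdots\cC_kD_i(x_i,x'_i)+2\sum_{j:\gamma_j>0}\frac{\log n_j}{\gamma_j}.
\end{equation}
Write $[W]_c=c^{-1}\log\E e^{cW}$ and $[W]_0=\E W$; this is nondecreasing in $c$. We prove \eqref{eq:tree} with $[W]_{\gamma_1}$ on the left, by induction on the depth. The variable $W$ is the maximum of $n_1^2$ identically distributed variables $W'$, one for each pair of children of the roots. Hence
\[
[W]_{\gamma_1}\le[W']_{\gamma_1}+2\gamma_1^{-1}\log n_1,
\]
while $W=W'$ if $\gamma_1=0$. Conditionally on the first increments, $W'$ is deterministic if $k=1$. If $k>1$, then $[W']_{\gamma_1}\le[W']_{\gamma_2}$ under this conditioning and the induction hypothesis applies. The first increments are independent over the sites, so integrating them applies $\cC_1$ at each site. This proves the claim.

The last term of \eqref{eq:tree} is $N\int\bar\gamma\,\ell+o(N)$. To the other terms we apply Lemma~\ref{lem:site}.

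\emph{Step 4: limits.} Since $\E g_ig_j=\delta_{ij}+1/N$, the vector $g$ is distributed as an i.i.d.\ standard Gaussian vector plus a common shift $Z/\sqrt N$. So the law of large numbers applies to the sums over $i$. It applies uniformly in $b$, because these sums are affine in $b$ after the use of Lemma~\ref{lem:site}. Since $\bar\gamma=0$ on $[0,t_0)$, we have $\E\bar\Phi(t_0,h+\sqrt{t_0}Z)=\bar\Phi(0,h)$.

After letting $N\to\infty$, we let $\bar\gamma\to\gamma$ in $L^1$. Then $\bar\Phi_x(t_0,\cdot)\to2m-1$ pointwise, by (P1) and convexity. The error in Lemma~\ref{lem:site} is uniform in $\bar\gamma$. Let $\pi_\varepsilon$ be defined like $\pi$, except that $(\zeta,\zeta')$ has conditional covariance $\alpha-s+\varepsilon f_3(g)$ given $g$. Maximizing over $b$ and using \eqref{eq:M1M0}, we obtain
\begin{equation}\label{eq:master}
\limsup_N\frac{\E M_1}N\le2\cP(\alpha,\gamma,h)+\lambda\bigl[\varepsilon\pi_\varepsilon(F)+\Theta_\alpha\bigl(\pi_\varepsilon(\sigma\sigma')\bigr)\bigr]+o(\lambda).
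\end{equation}

We now use the choice of $s$. The quadratic function $\Theta_\alpha$ is minimized at $Q_*=1-4\alpha+4\alpha s$. The two arguments of $m$ in Definition~\ref{def:pi} have variances $t_0$ and covariance $-s$. So \eqref{eq:three} and \eqref{eq:s} give
\[
\pi(\sigma\sigma')=1-4\alpha+4\Gamma(-s)=Q_* .
\]
Since $m'$ is bounded, $\pi_\varepsilon(F)=\pi(F)+O(\varepsilon)$ and $\pi_\varepsilon(\sigma\sigma')=Q_*+O(\varepsilon)$. The bracket in \eqref{eq:master} is therefore $\Theta_\alpha(Q_*)+\varepsilon\pi(F)+O(\varepsilon^2)$. On the left side, $\Theta_a(Q)\ge\Theta_\alpha(Q_*)-o(1)$ uniformly in $Q\in[-1,1]$. Cancelling $\lambda\Theta_\alpha(Q_*)$ leaves
\begin{multline*}
\limsup_N\frac1N\E\max_{\eta,\tau\in\Sigma}\Bigl[\sqrt{2/a}\,\bigl(H(\eta)-H(\tau)\bigr)+\lambda\varepsilon N\pi_N^{\eta,\tau}(F)\Bigr]\\
\le2\cP(\alpha,\gamma,h)+\lambda\varepsilon\bigl(\pi(F)+O(\varepsilon)\bigr)+o(\lambda).
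\end{multline*}
Multiply by $\sqrt{\alpha/2}$ and take $\lambda\varepsilon\sqrt{\alpha/2}$ as the new parameter. Letting this parameter tend to zero, and then $\varepsilon\to0$, proves the proposition.
\end{proof}

It remains to remove the constraint on the density and the Gaussian assumption. For $0\le\lambda\le1$ set
\[
\Lambda_N(\lambda)=\frac1N\max_{\eta,\tau\in\{0,1\}^N}\bigl[H(\eta)-H(\tau)+\lambda N\pi_N^{\eta,\tau}(F)\bigr].
\]
We claim that
\begin{equation}\label{eq:Lambda}
\E\Lambda_N(0)\to2e(\alpha),\qquad\limsup_N\E\Lambda_N(\lambda)\le2e(\alpha)+\lambda\pi(F)+o(\lambda).
\end{equation}

Suppose first that $J$ is Gaussian. The first statement follows from \eqref{eq:GS}, applied to $J$ and $-J$. Let $(\eta,\tau)$ attain $\Lambda_N(\lambda)$. Then $\eta$ is a $2\lambda\|F\|_\infty$-maximizer and $\tau$ is a $2\lambda\|F\|_\infty$-minimizer. Let $\hat\eta,\hat\tau$ be nearest points of $\Sigma$ in Hamming distance. By \eqref{eq:GS} and the uniqueness of $\alpha$, the proportion of changed coordinates tends to zero in probability when $N\to\infty$ and then $\lambda\to0$. In the same limit, \eqref{eq:op} gives $\E[H(\hat\eta)-H(\hat\tau)]/N\to2e(\alpha)$. We use $(\hat\eta,\hat\tau)$ as a competitor in Proposition~\ref{prop:slice}, with a parameter $\lambda_1$ that is sent to zero last. This shows
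\[
\limsup_{\lambda\downarrow0}\limsup_N\E\,\pi_N^{\eta,\tau}(F)\le\pi(F).
\]
Since $\Lambda_N(\lambda)\le\Lambda_N(0)+\lambda\pi_N^{\eta,\tau}(F)$, we obtain \eqref{eq:Lambda}.

For general couplings we use Lindeberg's replacement method, as in \cite{ChaInv,IST}; see also \cite{CH}. Replacing the maximum in $N\Lambda_N(\lambda)$ by $\beta^{-1}\log\sum\exp\beta[\,\cdot\,]$ changes it by at most $N\beta^{-1}\log4$. A coupling $J_{ij}$ enters only through $H$, $g_i$ and $g_j$, each time with coefficient $O(N^{-1/2})$. So for $n=1,2,3$ the $n$-th derivative in $J_{ij}$ of the smoothed maximum is bounded by $C_{\beta,F}N^{-n/2}$.

Replace the couplings one at a time by standard Gaussians and expand to second order. The first two moments match, so the total change in expectation is at most
\[
C_{\beta,F}\Bigl(\sum_{i,j}\E\min\Bigl\{\frac{J_{ij}^2}N,\frac{|J_{ij}|^3}{N^{3/2}}\Bigr\}+\sqrt N\Bigr).
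\]
This is $o(N)$ by \eqref{eq:L}. Letting $\beta\to\infty$ proves \eqref{eq:Lambda} in general.

Finally, $\Lambda_N(\lambda)$ is $O(N^{-3/2})$-Lipschitz in each coupling. By the Efron--Stein inequality its variance is $O(1/N)$. Every $\delta$-maximizer $\eta$ and $\delta$-minimizer $\tau$ satisfy
\[
\pi_N^{\eta,\tau}(F)\le\frac{\Lambda_N(\lambda)-\Lambda_N(0)+2\delta}\lambda .
\]
Given $\varepsilon>0$, choose $\lambda$ and then $\delta$ small. By \eqref{eq:Lambda}, the right side is at most $\pi(F)+\varepsilon$ with probability tending to one. The same holds for $-F$. Every L\'evy--Prokhorov ball around $\pi$ contains a neighborhood defined by finitely many such test functions, and the theorem follows. \qed

\subsection{Proof of Corollaries~\ref{cor:blocks} and~\ref{cor:profile}}

Under $\pi$ we have $\E\eta=\E\tau=\alpha$ and $\E\eta\tau=\Gamma(-s)=\alpha s$. So parts (a) and (b) of Corollary~\ref{cor:blocks} follow from Theorem~\ref{thm:main} and $\frac12<s<\alpha$.

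All the $\alpha_k$ are positive. For part (c) it is thus enough to show that $\sum_{S\times S'}J_{ij}$ and $\sum_{S\times S'}(J_{ij}^2-1)$ are $o(N^2)$ in probability, uniformly over sets of sites $S,S'$. Truncate the couplings at $\varepsilon_N\sqrt N$, with $\varepsilon_N\to0$ so slowly that \eqref{eq:L} holds with $\varepsilon_N$ in place of $\varepsilon$. The discarded terms have total $L^1$ norm $o(N^2)$. For the truncated sums and fixed $\delta>0$, Bernstein's inequality bounds the probability of a deviation $\delta N^2$ by $2\exp(-L_NN)$, with $L_N\to\infty$. A union bound over the $4^N$ pairs of sets proves (c).

We turn to Corollary~\ref{cor:profile}. Continuity and strict monotonicity in (a) follow from (P1). For $y\ge0$ we have
\[
\frac12\Psi\Bigl(-\frac{y+\int\gamma}{\sqrt{1-\alpha}}\Bigr)\le\frac{1-\Phi_x(\alpha,y)}2\le\Psi\Bigl(-\frac y{\sqrt{1-\alpha}}\Bigr).
\]
The upper bound is \eqref{eq:slope}. For the lower bound, start the diffusion of (P3) from $X_\alpha=y$. The middle term equals $\frac12\E[1-u_T]\ge\frac12\Prob(X_T<0)$, the total drift is at most $\int\gamma$, and we let $T\to1$. Now take $y=h+\sqrt\alpha\,\Psi^{-1}(1-v)$, for which $y^2\sim2\alpha\log(1/v)$. This gives the asymptotics in (a). The limit at the other endpoint follows because $\Phi_x$ is odd.

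Since $\gamma=0$ on $[\alpha,t_0)$,
\[
\pi\bigl(\eta=1\mid g=\Psi^{-1}(v)\bigr)=f_{\max}(v),\qquad\pi\bigl(\tau=1\mid g=\Psi^{-1}(v)\bigr)=f_{\min}(v).
\]
The sets $\{[i]:i\le vN\}$ and $\{i:g_i\le\Psi^{-1}(v)\}$ are nested. By Theorem~\ref{thm:main} their sizes differ by $o(N)$ in probability, and (b) follows from the same theorem.

For (c) we show that $\Prob(\eta^{\max}_{[i]}=1)$ is nondecreasing in $i$. Condition on $g$ and take two sites with $g_i>g_j$. Let $\eta$ be the almost surely unique maximizer of \eqref{eq:decomp}. Let $\tilde\eta$ be the maximizer when $g_i$ and $g_j$ are exchanged and the first term of \eqref{eq:decomp} is kept. Adding the two optimality inequalities gives
\[
a_\eta(\eta_i-\eta_j)\ge a_{\tilde\eta}(\tilde\eta_i-\tilde\eta_j).
\]
Comparing the signs of the two sides, we get $\eta_i-\eta_j\ge\tilde\eta_i-\tilde\eta_j$. The first term of \eqref{eq:decomp} is independent of $g$ and its law is invariant under permutations. So $\tilde\eta_i-\tilde\eta_j$ has the conditional law of $\eta_j-\eta_i$, and $\E[\eta_i-\eta_j\mid g]\ge0$.

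The functions $v\mapsto\Prob(\eta^{\max}_{[\lceil vN\rceil]}=1)$ are therefore monotone, with values in $[0,1]$. By (b) their integrals over intervals converge to those of $f_{\max}$. Since $f_{\max}$ is continuous with endpoint values $0$ and $1$, they converge to it uniformly. Replacing $J$ by $-J$ gives the statement for the minimizer.

Finally, the covariance in (d) is $\alpha s-\alpha^2<0$. The conditional covariance given $g$ is strictly increasing in $\E\zeta\zeta'$ and vanishes when $\E\zeta\zeta'=0$. Since $\E\zeta\zeta'=\alpha-s>0$, it is positive. \qed

\section{Conclusions and open problems}

In the limit law, the minimizer and the maximizer of a random QUBO instance are independent once two correlated Gaussian fields are given at each site. The correlation of these fields is fixed by the scalar equation \eqref{eq:s}.

We have not determined the averages of the couplings over the sixteen blocks $I_k\times I_l$ on the scale $N^{-1/2}$, nor their correlations. Both are estimated numerically in \cite{IST}. They would seem to require adding the local fields of the two optimizers to the empirical measure of Theorem~\ref{thm:main}.

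For non-Gaussian couplings we obtain the occupation probability only after averaging over ranks, and it is natural to ask when Corollary~\ref{cor:profile}(c) still holds. Our proof also gives no rate of convergence, and it does not cover diluted instances of bounded average degree.

\end{document}
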